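# How Good an Evacuation Equilibrium Can Be Computed? Tight Bounds for Confluent Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the evacuation game EGRES of Islam et al., each source of a directed road network chooses a route and a departure schedule. When routes must be confluent, an optimal plan is an equilibrium, and their Sequential Action Algorithm (SAA) finds some equilibrium in polynomial time. We ask how good an equilibrium can be found in polynomial time, measured by total evacuation time against the best confluent plan. For every number $N$ of players and every set $C$ of road capacities, we determine the answer up to an absolute constant. We give an explicit quantity $R(C,N)$ and show that (i) an equilibrium with ratio $O(R(C,N))$ can be computed in time polynomial in the input size and the number of evacuees, and (ii) unless P = NP, no such algorithm achieves ratio $R(C,N)/1200$. The best ratio is constant for uniform capacities, where SAA can lose a factor close to $N$ under every player order. It is $\Theta(N^{1-1/L}/L^2)$ for networks with $L\le\log_2N$ distinct capacities, and $\Theta(N/\log^2N)$ in general.

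## I. Introduction

An authority that orders an evacuation must tell each neighborhood where to drive and when to leave. Such a plan is easier to enforce if its routes are *confluent*, meaning that they never separate after meeting. It is more likely to be followed if no neighborhood gains by deviating from it.

Islam, Chen, Marathe, Mortveit, Swarup and Vullikanti [1] model this situation by the game EGRES. Under their Confluent Route Constraint (CRC), they find an equilibrium by letting the players choose best responses one after another. This algorithm, SAA, came close to the confluent optimum on two real road networks, but has no approximation guarantee. Since an optimal equilibrium always exists, it is natural to ask for the best equilibrium that an efficient algorithm can find. We show that the answer is governed by the set of capacities that roads may have.

As our **first** contribution, we show that any confluent plan can be turned into an exact equilibrium under CRC while at most tripling each player's cost. As our **second** contribution, we give a constant-factor algorithm for directed networks with uniform capacities and arbitrary travel times. As our **third** contribution, we extend it to arbitrary capacities by cutting the network into rings around the safe nodes. **Finally**, assuming P ≠ NP, we prove that the resulting guarantee is optimal up to an absolute constant, for every capacity set and every number of players.

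| Networks with $N$ players and | Best polynomial-time ratio, if P ≠ NP |
|---|---|
| one capacity | $\Theta(1)$ |
| two capacities whose ratio is $U$ | $\Theta(\min\{U,\ N/U+N^{1/3}\})$ |
| at most $L\le\log_2N$ capacities | $\Theta(N^{1-1/L}/L^2)$ |
| all capacities within a factor $U$ | $\Theta(\min\{U,\ N/\log^2N\})$ |
| arbitrary capacities | $\Theta(N/\log^2N)$ |

The second row is not monotone. With two kinds of road, the ratio rises to $\sqrt N$ at $U=\sqrt N$ and then falls to $N^{1/3}$.

## II. Related Works

Even, Pillac and Van Hentenryck [4] studied confluent evacuation plans through integer programming. Islam et al. [2] proved that minimizing their average evacuation time is hard to approximate within a logarithmic factor. Golin, Khodabande and Qin [3] had proved logarithmic hardness for the completion time, together with polylogarithmic bicriteria approximations. We know of no earlier approximation guarantee for the average time of confluent plans on general directed networks. Our results determine its approximability, and raise the hardness bound of [2] to $n^{1-\varepsilon}$ for networks with $n$ nodes.

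Static confluent flows were introduced by Chen, Rajaraman and Sundaram [5]. For uniform capacities, Chen et al. [6] showed that rounding a fractional flow to a confluent one costs a logarithmic factor in maximum congestion. Our Lemma 4 uses their three operations: node aggregation, sawtooth cycle breaking and sink deactivation. We guide these operations by a different potential, so that a sum of squares grows by only a constant factor overall. For nonuniform capacities, Shepherd, Vetta and Wilfong [7] obtained polylogarithmic guarantees under the no-bottleneck assumption by working with capacity classes. Shepherd and Vetta [8] proved polynomial hardness of throughput and strong congestion without that assumption.

We also borrow several standard ideas. Disjoint-paths instances serve as crossings in [3], [8], [9]. Our label computation follows the approximate relabeling method of Goldberg and Tarjan [11], and the labels resemble those of the thin flows of Koch and Skutella [12]. The choice of capacity bands is a shifting argument in the style of [13].

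## III. Problem Formulation

We follow the model of [1].

**Definition 1.** An *evacuation network* is a directed graph on a set $\mathcal V$ of $n$ nodes, with safe nodes $\mathcal S$ and sources $s_1,\dots,s_N\notin\mathcal S$. Edge $e$ has a travel time $\tau_e$ and admits at most $c_e$ evacuees per timestep. Source $s_i$ holds $d_i$ evacuees, and $M=\sum_i d_i$. All these numbers are positive integers. Every source can reach $\mathcal S$, and we delete all nodes that cannot.

**Definition 2.** Player $i$ chooses a simple path $P_i$ from $s_i$, ending at its first safe node, and a departure time in $\{0,1,\dots\}$ for each of her evacuees. Evacuees do not wait en route. Her *cost* is the sum of their arrival times. An outcome is a *plan* if no capacity is exceeded and everyone arrives by $T_{max}=n\sum_e\tau_e+M-1$. The cost of a plan is the sum of the players' costs.

**Definition 3.** A plan is *confluent* if any two routes that meet at a node agree from that node on. The least cost of a confluent plan is $\mathrm{OPT}$. A confluent plan is an *equilibrium under CRC* if no player can lower her cost by a unilateral change that results in another confluent plan.

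The *ratio* of a plan is its cost divided by $\mathrm{OPT}$. As for SAA, *polynomial time* means polynomial in $M$ and the encoding length of the input. We write $\tau(P)$ for the travel time of a path $P$, and also call it the length of $P$.

At most $c_et$ users of an edge $e$ are safe by time $t$. Consequently,
$$\text{any $x$ evacuees who use $e$ have total arrival time at least } x^2/(2c_e).\tag{1}$$

**Lemma 1.** *Fix confluent routes. Let $c_{ij}$ be the least capacity of an edge common to $P_i$ and $P_j$, or $\infty$ if there is none. Schedule the evacuees one by one, each as early as the capacities allow. Then everyone departs by time $M-1$, and the result is a plan of cost at most*
$$\sum_i d_i\tau(P_i)+\sum_{i,j}\frac{d_id_j}{c_{ij}}.$$
*The bound $M-1$ also holds for evacuees added in this way to any feasible partial schedule.*

*Proof.* Suppose that an evacuee of player $i$ cannot depart at time $t$ because edge $e$ would be full. By confluence, the $c_e$ evacuees who fill it all arrive at time $t+\tau(P_i)$. Thus different blocked times are caused by disjoint sets of evacuees, so at most $M-1$ times are blocked. Give each evacuee of player $j$ weight $1/c_{ij}$. Each blocking set has weight at least $1$, so at most $\sum_jd_j/c_{ij}$ times are blocked. ∎

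**Example 1 (no player order makes SAA good).** Let all capacities be $1$ and all $d_i=d$. Take a path $v_0,v_1,\dots,v_{N+1},z$ to a safe node $z$ and edges $(s_i,v_0)$, all with travel time $1$. For $1\le i\le N$, add edges $(s_i,v_i)$ and $(v_i,z)$ with travel time $N+3$.

Whoever moves first in SAA takes her unique shortest route, which contains every $v_j$. All others must join it, so the cost is at least $(Nd)^2/2$ by (1). The routes $s_i,v_i,z$ cost at most $N(d^2/2+d(2N+6))$. The quotient tends to $N$ as $d$ grows.

**Problem 1.** Given $N$ and the set of allowed capacities, what is the best ratio that a polynomial-time algorithm for finding an equilibrium under CRC can guarantee?

## IV. Theoretical Analysis

### A. The Best Achievable Ratio

Let $C=\{c_1<\dots<c_L\}$ be a set of positive integers. For $1\le j<L$ and $1\le a\le b\le L$, put
$$g_j=\sqrt{c_{j+1}/c_j}-1,\qquad S_{ab}=\sum_{j=a}^{b-1}g_j,\qquad K_{ab}=c_b/c_a.$$
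With the convention $N/0=\infty$, define
$$R(C,N)=\max_{a\le b}\ \min\left\{\frac{c_L}{c_a},\ \ \frac{N}{S_{ab}^2},\ \ \max\left(K_{ab},\,(NK_{ab})^{1/3}\right)\right\}.\tag{2}$$

**Theorem 1.** *Consider instances with $N$ players and all capacities in $C$.*

*(a) A deterministic polynomial-time algorithm, given the instance and $C$, computes an equilibrium under CRC with ratio $O(R(C,N))$. The hidden constant is absolute.*

*(b) For every fixed $C$ and $N$, unless P = NP, no polynomial-time algorithm always finds a confluent plan with ratio at most $R(C,N)/1200$. This holds even with one safe node.*

**Corollary 1.** *If P ≠ NP, the best achievable ratios for $N\ge2$ are those in the table of Section I.*

The corollary follows by evaluating (2), which we do in Appendix C. Since $\sqrt{K_{ab}}=\prod_{j=a}^{b-1}(1+g_j)$, we have
$$1+S_{ab}\le\sqrt{K_{ab}}\le e^{S_{ab}}.\tag{3}$$
It follows that $1\le R(C,N)\le9N$. For the lower bound take $a=b=L$. For the upper bound, note that either $S_{ab}\ge1$ or $K_{ab}<9$.

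### B. From Plans to Equilibria

Suppose some players have fixed a confluent plan. A best response of another player can be computed in polynomial time, as in [1]. Her route consists of a private part, possibly empty, that ends at the first node $w$ that is safe or lies on another route. The rest is determined by $w$.

For each $w$ and each capacity $c$, take a shortest private part whose edges have capacity at least $c$, and send the evacuees as early as possible. One of these actions is optimal. Indeed, a private part that is no longer and no narrower than another can reproduce the other's arrival times at $w$.

**Lemma 2.** *Any confluent plan can be converted in polynomial time into an equilibrium under CRC in which each player's cost has at most tripled.*

*Proof.* Call a player *near* if the average arrival time of her evacuees is at most $NM$, and *far* otherwise. Remove the far players. Let the near players make strictly improving best responses until none is possible. A move changes nobody else's cost, and the total cost is an integer at most $NM^2$. So there are at most $NM^2$ moves. Afterwards every route has length at most $NM$.

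Now insert the far players one by one, each with a best response. As in the analysis of SAA [1], an insertion only removes options from earlier players. The result is therefore an equilibrium.

Let $\delta(v)$ be the distance from $v$ to $\mathcal S$. The *excess* of a node $v$ on a route is the remaining length of that route minus $\delta(v)$. Suppose that all excesses are at most $E$ before player $i$ is inserted. She can follow a shortest path until it meets an existing route. By Lemma 1, her best response has average arrival time, and hence length, at most $\delta(s_i)+E+M$. By the triangle inequality, all excesses are then at most $E+M$.

Initially we can take $E=NM$. Thus every far player ends with average arrival time at most $\delta(s_i)+2NM$. Her original average was at least $\max\{\delta(s_i),NM\}$. ∎

### C. Routing at a Uniform Capacity

Let $H$ be a directed graph with at most $n$ nodes and positive integer travel times. Its nodes are *inner nodes* and *terminals*. Sources are inner nodes, terminals have no outgoing edges, and every node $v$ has finite distance $\delta(v)$ to the terminals. An edge into a terminal is an *exit*. A *routing* selects one outgoing edge at every inner node without creating a cycle. It defines a route from every node, and these routes are confluent.

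**Definition 4.** Let $c$ be a positive integer. A *$c$-certificate* gives each evacuee $l$ a simple path $Q_l$ from its source to a terminal and a *tag* $\xi_l\ge0$. For every inner node $v$ and every $t\ge0$, at most $ct$ evacuees may have both $v\in Q_l$ and $\xi_l\le t$.

**Theorem 2.** *Given $H$ and $c$, we can compute in polynomial time a routing and a number $\Pi$ such that:*

1. *$\sum_id_i\tau(P_i)\le\Pi$, where $P_i$ is the route from $s_i$;*
2. *$\sum_{\text{exits }e}z_e^2\le33c\,\Pi$, where $z_e$ is the number of evacuees routed through $e$;*
3. *the route from any node has length at most $3\max_v\delta(v)+2\sqrt{\Pi/c}$;*
4. *$\Pi\le4\sum_l\tau(Q_l)+16\sum_l\xi_l$ for every $c$-certificate.*

We use two lemmas, proved in Appendices A and B. The first produces a fractional flow whose support contains only short paths. The second rounds a flow within its support.

**Lemma 3.** *We can compute in polynomial time a static fractional flow $f$ that sends $d_i$ units from each $s_i$ to the terminals, and labels $\pi$ that are $0$ on terminals and at least $1$ elsewhere, with the following properties. Here $f(v)$ is the flow leaving $v$, and $\Pi=\sum_id_i\pi(s_i)$.*

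- *(i) If $e=(u,v)$ and $f_e>0$, then $\pi(u)\ge\pi(v)+\tau_e$.*
- *(ii) $f(v)\le c\,\pi(v)$ for every $v$.*
- *(iii) $\pi(v)\le2\delta(v)+2\sqrt{\Pi/c}$ for every $v$.*
- *(iv) $\Pi$ satisfies part 4 of Theorem 2.*

**Lemma 4.** *Suppose an acyclic flow in a multigraph carries total supply $D$ to a set of sinks, and at most $\lambda$ units leave each node. Let sink $r$ receive $y_r$ units and have an offset $a_r\ge0$. We can compute in polynomial time a confluent flow for the same supplies, within the support of the given flow, whose sink loads $z_r$ satisfy*
$$\sum_r(a_r+z_r)^2\le\sum_r(a_r+y_r)^2+8\lambda D.$$

*Proof of Theorem 2.* Take $f$ and $\pi$ from Lemma 3, and give every exit its own sink. Labels decrease along flow paths. By (ii), the initial sum of squared sink loads is therefore at most
$$\sum_{\text{exits }e=(u,v)}f_e\cdot c\,\pi(u)\le c\,\Pi.$$

Let $V_k=\{v:2^k\le\pi(v)<2^{k+1}\}$. We process $k=0,1,\dots$ in order. When stage $k$ starts, each node of an earlier level has either been contracted into a sink or carries no flow. The flow on edges leaving $V_k$ and the later levels is still $f$.

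Treat the flow entering $V_k$ from later levels as additional supply. The total supply in $V_k$ is at most $D_k=\sum_{i:\pi(s_i)\ge2^k}d_i$, because each flow path enters $V_k$ at most once. Apply Lemma 4 to $V_k$ with $\lambda=c\,2^{k+1}$. The offset of a sink is the part of its load that does not come from $V_k$. Then contract each node that still carries flow into its sink.

Over all stages, the sum of squared loads grows by at most $8c\sum_k2^{k+1}D_k\le32c\,\Pi$. This proves part 2. Only edges in the support of $f$ were selected, so the route from a contracted node $v$ has length at most $\pi(v)$. This proves part 1.

At each remaining inner node, select the first edge of a shortest path to the terminals. A route from such a node is a shortest path until it reaches a terminal or a contracted node. Hence (iii) gives part 3. Part 4 is (iv). ∎

**Corollary 2.** *Suppose all capacities are within a factor $U$ and all out-degrees are at most $\Delta$. We can compute in polynomial time an equilibrium under CRC with ratio $O(U)$. Its cost is also within a factor $O(\Delta U)$ of the best plan without the confluence requirement.*

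*Proof.* Apply Theorem 2 to the whole network, with terminals $\mathcal S$ and $c$ equal to the least capacity. Routes that share an edge share their exit, so Lemma 1 gives a plan of cost at most $34\Pi$. The routes of any confluent plan form a $c$-certificate when each tag is $U$ times the arrival time. The same holds for any plan with $\Delta U$ in place of $U$. Now use part 4 and Lemma 2. ∎

### D. Routing with Arbitrary Capacities

Write $R=R(C,N)$ and $\sigma=\sqrt{N/R}\ge1/3$. The algorithm has two parameters: an estimate $W$ of $\mathrm{OPT}$, and an offset $\omega\in[0,\sigma)$.

**Algorithm 1: Ring Routing**

1. Place each capacity $c_j$ at position $S_{1j}$ on the real line. Capacities in the same cell $[\omega+k\sigma,\ \omega+(k+1)\sigma)$, $k\in\mathbb Z$, form a *band*. Merge all bands whose least capacity is at least $c_L/R$.
2. Number the bands $1,\dots,J$ in increasing order. Let $\theta_\beta$ and $\eta_\beta$ be the least and greatest capacities of band $\beta$. Put $\ell_\beta=\sqrt{W/(R\theta_\beta)}$.
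3. Let $\delta_\beta(v)$ be the distance from $v$ to $\mathcal S$ using only edges of capacity at least $\theta_\beta$. Put
$$Z_1=\mathcal V,\qquad Z_\beta=\{v:\delta_\beta(v)\le\ell_{\beta-1}\}\ \ (2\le\beta\le J),\qquad Z_{J+1}=\mathcal S.$$
4. Let $H_\beta$ have the *ring* $Z_\beta\setminus Z_{\beta+1}$ as its inner nodes and $Z_{\beta+1}$ as its terminals. Its edges are those of capacity at least $\theta_\beta$ from the ring to $Z_\beta$. Apply Theorem 2 to $H_\beta$, with $c=\theta_\beta$ and the sources in the ring, obtaining a routing and a number $\Pi_\beta$.
5. Combine the routings, and schedule by Lemma 1.

The sets $Z_\beta$ are nested, since $\delta_\beta$ increases with $\beta$ and $\ell_\beta$ decreases. For $v\in Z_\beta$, a path attaining $\delta_\beta(v)$ stays in $Z_\beta$. So $v$ is within distance $\delta_\beta(v)$ of the terminals of $H_\beta$, and step 4 is well defined. The rings are disjoint and routes only move to later rings. Hence the combined routes are confluent and reach $\mathcal S$.

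For the analysis, fix an optimal confluent plan and suppose $\mathrm{OPT}\le W\le2\,\mathrm{OPT}$. In that plan, let player $i$ have cost $W_i$ and a route of length $\tau_i^*$ with least capacity $b_i$. Then $d_i\tau_i^*\le W_i$, and $d_i\le\sqrt{2W_ib_i}$ by (1). Count the evacuees whose optimal routes are too narrow or too long for band $\beta$:
$$F_\beta=\sum_{i:\,b_i<\theta_\beta}d_i,\qquad G_\beta=\sum_{i:\,\tau_i^*>\ell_\beta}d_i.$$

**Lemma 5.** *For every offset, $\eta_\beta\le R\theta_\beta$ for all $\beta$. For some offset,*
$$\sum_{\beta}\frac{(F_\beta+G_\beta)^2}{\theta_\beta}=O(RW)\qquad\text{and}\qquad\sum_{\beta<J}(F_{\beta+1}+G_\beta)\,\ell_\beta=O(RW).\tag{4}$$

*Proof.* The capacities $c_a,\dots,c_b$ in one cell satisfy $N/S_{ab}^2>R$. By (2), either $c_L/c_a\le R$, or both $K_{ab}\le R$ and $NK_{ab}\le R^3$. For the cell containing $c_L$, each alternative gives $c_L/c_a\le R$. Hence band $J$ is the merged band, and
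$$\eta_\beta\le R\theta_\beta\quad(\beta\le J),\qquad N\eta_\beta\le R^3\theta_\beta\quad(\beta<J).\tag{5}$$

The positions of $\theta_\beta$ and $\theta_{\beta+2}$ differ by more than $\sigma\ge1/3$. By (3), $\ell_{\beta+2}\le\frac34\ell_\beta$. Summing geometric series gives
$$\sum_\beta G_\beta\ell_\beta=\sum_id_i\sum_{\beta:\,\ell_\beta<\tau_i^*}\ell_\beta\le8\sum_id_i\tau_i^*\le8W.\tag{6}$$

Choose $\omega$ uniformly at random. Capacity $c_{j+1}$ starts a band with probability at most $g_j/\sigma$. Also, $g_j/\sqrt{c_{j+1}}=1/\sqrt{c_j}-1/\sqrt{c_{j+1}}$. Telescoping and the Cauchy–Schwarz inequality give
$$\mathbb E\sum_\beta\frac{F_\beta}{\sqrt{\theta_\beta}}\le\frac1\sigma\sum_i\frac{d_i}{\sqrt{b_i}}\le\frac{\sqrt{2NW}}{\sigma}=\sqrt{2RW}.\tag{7}$$
Fix an offset for which the sum is at most $\sqrt{2RW}$. Since $1/\sqrt{\theta_\beta}=\ell_\beta\sqrt{R/W}$, adding (6) gives $\sum_\beta(F_\beta+G_\beta)/\sqrt{\theta_\beta}\le10\sqrt{RW}$. Squaring proves the first bound in (4).

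For the second bound, our choice of offset gives $\sum_\beta F_\beta\ell_\beta\le\sqrt2\,W$. The difference $F_{\beta+1}-F_\beta$ counts the evacuees of players with $b_i$ in band $\beta<J$. For each such player, (5) gives
$$d_i\ell_\beta\le\sqrt{\frac{2W_i\eta_\beta W}{R\theta_\beta}}\le R\sqrt{\frac{2W_iW}{N}}.$$
These terms sum to at most $\sqrt2\,RW$. Together with (6), this proves the second bound. ∎

*Proof of Theorem 1(a).* Fix an offset satisfying (4).

**Bounding $\Pi_\beta$.** We construct a $\theta_\beta$-certificate for $H_\beta$. Call a player in ring $\beta$ *regular* if $b_i\ge\theta_\beta$ and $\tau_i^*\le\ell_\beta$. Her optimal route lies in $Z_\beta$, so its part up to the first node of $Z_{\beta+1}$ is a path in $H_\beta$. Give her evacuees this path, with tags equal to $2R$ times their optimal arrival times.

Let $v$ be an inner node of $H_\beta$ on such a path. The optimal route from $v$ contains an edge of capacity at most $\eta_\beta$. This is immediate for $\beta=J$. For $\beta<J$, we would otherwise have $\delta_{\beta+1}(v)\le\ell_\beta$, and so $v\in Z_{\beta+1}$. By confluence, all evacuees passing $v$ in the optimal plan use that edge. Thus at most $\eta_\beta t/(2R)\le\theta_\beta t/2$ regular evacuees pass $v$ with a tag at most $t$.

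The ring has at most $F_\beta+G_\beta$ other evacuees. Give them shortest paths in $H_\beta$ and the tag $2(F_\beta+G_\beta)/\theta_\beta$. At most $\theta_\beta t/2$ of them have a tag at most $t$, so we have a certificate. Their paths have length at most $\tau_i^*$ if $b_i\ge\theta_\beta$. Otherwise $\beta\ge2$ and the length is at most $\ell_{\beta-1}$. Part 4 of Theorem 2 and (4) now give
$$\sum_\beta\Pi_\beta=O\Big(RW+\sum_\beta\frac{(F_\beta+G_\beta)^2}{\theta_\beta}+\sum_{\beta\ge2}F_\beta\ell_{\beta-1}\Big)=O(RW).\tag{8}$$

**Bounding the combined plan.** Let $I_\beta$ be the number of evacuees whose source is outside $Z_\beta$. Then $I_1=0$. For $\beta\ge2$, a source $s_i\notin Z_\beta$ has $b_i<\theta_\beta$ or $\tau_i^*>\ell_{\beta-1}$. Hence $I_\beta\le F_\beta+G_{\beta-1}\le F_\beta+G_\beta$, and (4) gives
$$\sum_\beta I_\beta^2/\theta_\beta=O(RW),\qquad\sum_{\beta\ge2}I_\beta\ell_{\beta-1}=O(RW).\tag{9}$$
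By parts 1 and 3 of Theorem 2, the combined routes satisfy
$$\sum_id_i\tau(P_i)\le\sum_\beta\Pi_\beta+\sum_{\beta\ge2}I_\beta\Big(3\ell_{\beta-1}+2\sqrt{\Pi_\beta/\theta_\beta}\Big).$$
This is $O(RW)$ by (8), (9) and the inequality $2I_\beta\sqrt{\Pi_\beta/\theta_\beta}\le\Pi_\beta+I_\beta^2/\theta_\beta$.

Suppose the first common edge of $P_i$ and $P_j$ starts in ring $\beta$. Then $c_{ij}\ge\theta_\beta$, and both routes use the same exit of $H_\beta$. The load of an exit consists of evacuees of the ring itself, controlled by part 2 of Theorem 2, and some of the $I_\beta$ evacuees from outside. Using $(x+y)^2\le2x^2+2y^2$, we obtain
$$\sum_{i,j}\frac{d_id_j}{c_{ij}}\le\sum_\beta\frac{66\,\theta_\beta\Pi_\beta+2I_\beta^2}{\theta_\beta}=O(RW).$$
By Lemma 1, the plan costs $O(R)\cdot\mathrm{OPT}$.

**Implementation.** The bands change at most $L$ times as $\omega$ varies. Try all resulting partitions and all powers of two $W\le2MT_{max}$. Keep the cheapest plan and apply Lemma 2.

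Exact square roots are not needed. Replace $R$ and each $g_j$ by rational upper bounds within a factor of two, and then $\sigma$ by a rational lower bound on $\sqrt{N/R}$ within a factor of two. This preserves (5) and changes only the constants in (6) and (7). Comparisons with $\ell_\beta$ are made by squaring. ∎

### E. A Matching Lower Bound

We use the following theorem of Fortune, Hopcroft and Wyllie [10]. Given a directed graph $\Gamma$ with distinct nodes $x_1,y_1,x_2,y_2$, it is NP-hard to decide whether there are node-disjoint paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$. We may assume that each path exists separately.

In our construction, one heavy player must cross a sequence of increasingly wide side roads. If the crossings force merges, she can either turn off early onto a narrow road or continue and collect everyone she meets.

*Proof of Theorem 1(b).* We may assume $R=R(C,N)\ge1200$, since no ratio is below $1$. Then $N\ge R/9>100$. Let $(a,b)$ attain the maximum in (2). Write $S=S_{ab}$, $K=K_{ab}$ and $k=\lfloor(N-1)/2\rfloor\ge N/3$. For $x\ge1$, let $\langle x\rangle$ denote an integer in $[x,2x]$.

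**Construction.** Take copies $\Gamma_0,\dots,\Gamma_{N-2}$ of $\Gamma$ and one safe node $z$. Join the source of the *heavy* player to $x_1$ in $\Gamma_0$. Join $y_1$ in each copy to $x_1$ in the next. Join the last $y_1$ to $z$ by the *final edge*. For each $m$, join the source of *light* player $m$ to $x_2$ in $\Gamma_m$, and join $y_2$ in $\Gamma_m$ to $z$ by a *side edge*.

Let $n$ be the number of nodes and $B=n\lceil\sqrt{c_L}\rceil$. Assign the data as follows.

- Side edge $m$ has capacity $\kappa_m=c_j$, where $j\in[a,b]$ is the largest index with $S_{aj}\le mS/k$. Thus $\kappa_m$ is nondecreasing, and at least $k$ side edges have capacity $c_b$.
- Light player $m$ has $\langle B\sqrt{\kappa_m}\rangle$ evacuees. The heavy player has $\langle B\sqrt{NRc_a}\rangle$.
- If $R\le K$, the final edge has capacity $c_b$. Otherwise $R^3\le NK$, and the final edge is *long*: it has capacity $c_L$ and travel time $T=\langle B\sqrt{N/(Rc_a)}\rangle$.
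- All unspecified capacities are $c_L$, and all unspecified travel times are $1$.

In both cases the final edge has capacity at least $Rc_a$. Also $M\le4NB\sqrt{c_L}$, so $nM\le4NB^2$. All numbers are polynomial in $N$, $c_L$ and the size of $\Gamma$.

**If the disjoint paths exist,** route the heavy player through the final edge and each light player through her side edge. These routes meet only at $z$. Sending $d$ evacuees at rate $c$ gives total departure time at most $d^2/(2c)$. Departure times therefore contribute at most $2NB^2$ for the light players and $2NB^2$ for the heavy player. Edges of travel time $1$ contribute at most $nM\le4NB^2$, and a long final edge at most $4NB^2$. Hence $\mathrm{OPT}\le12NB^2$.

**If they do not exist,** consider any confluent plan. Whenever the heavy route crosses $\Gamma_m$ from $x_1$ to $y_1$, light player $m$ meets it and must follow it to $z$. There are three cases.

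*Case 1: the heavy route ends with a long final edge.* All light players use this edge too. The cost is at least
$$kB\sqrt{c_b}\,T\ge kB^2\sqrt{NK/R}\ge NRB^2/3.$$

In the other two cases, the last edge of the heavy route has capacity $c_j$ with $a\le j\le b$. All light players with $\kappa_m<c_j$ use that edge.

*Case 2: $c_j\le4c_a$.* By (1), the heavy player alone pays at least $NRB^2/8$.

*Case 3: $c_j>4c_a$.* Then $S>0$. For $a\le h<j$, define $\psi(x)=\sqrt{c_h}$ on $[S_{ah},S_{a,h+1})$. This function is nondecreasing, and $\psi(mS/k)=\sqrt{\kappa_m}$ whenever $mS/k<S_{aj}$. An upper Riemann sum gives
$$\frac{\sqrt{c_j}}2\le\sqrt{c_j}-\sqrt{c_a}=\int_0^{S_{aj}}\psi(x)\,dx\le\frac Sk\Big(\sqrt{c_j}+\sum_{m:\,\kappa_m<c_j}\sqrt{\kappa_m}\Big).$$
By (2), $S\le\sqrt{N/R}$. So the number of light evacuees using the last edge is at least
$$\Big(\frac k{2S}-1\Big)B\sqrt{c_j}\ge\Big(\frac{\sqrt{NR}}6-1\Big)B\sqrt{c_j}\ge\frac{\sqrt{NR}}7B\sqrt{c_j}.$$
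By (1), the cost is at least $NRB^2/98$.

An algorithm with ratio $R/1200$ would therefore return a plan of cost at most $NRB^2/100$ exactly when the disjoint paths exist. ∎

The reduction remains polynomial when $N$ is a fixed power of the size of $\Gamma$ and $C$ consists of the powers of $4$ up to $N$. Then $R=\Omega(N/\log^2N)$ and $n=O(N|\Gamma|)$. Taking the power large shows that ratio $n^{1-\varepsilon}$ is NP-hard to achieve for every fixed $\varepsilon>0$.

## V. Conclusion

Assuming P ≠ NP, we have determined how well equilibria of EGRES under CRC can be computed, up to an absolute constant, for every capacity set and number of players. A constant ratio is achievable whenever the capacities lie within a constant factor of each other, although no player order gives SAA this guarantee. Our results concern the worst case. We have not optimized the constants or evaluated the algorithm empirically. The lower bound uses general directed graphs, so better ratios may be possible on planar road networks.

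## Appendix

### A. Proof of Lemma 3

Split each inner node $v$ into $v^-$ and $v^+$, joined by a *gate* $(v^-,v^+)$ of length $0$. Original edges enter $v^-$, leave $v^+$, and have unlimited capacity. Supplies sit at the nodes $s_i^-$.

Put $\gamma=1+1/(16n)$. Start with zero flow, label $0$ on terminals, and label $1$ elsewhere. A gate $(u,w)$ has capacity $c\,\pi(u)$, which grows with the label. For any edge $e=(u,w)$, let
$$\mu_e=\frac{\pi(u)}{\pi(w)+\tau_e}.$$
We maintain a flow of part of the supplies that respects the gate capacities and two invariants:

- **(I1)** If $f_e>0$, then $\mu_e\ge1$.
- **(I2)** If $e=(u,w)$ has $\mu_e>\gamma^2$, then $e$ is a gate and $f_e\ge c\,\pi(u)/\gamma$.

Both hold initially. By (I1), the flow is acyclic and labels never increase along it.

**Algorithm.** A *move* follows an unsaturated edge with $\mu_e>\gamma$ forward, or an edge with $f_e>0$ and $\mu_e\le\gamma$ backward. While some source has unsent supply, follow moves from it until one of the following happens.

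1. A terminal is reached. Augment along the path as far as the moves and the unsent supply allow.
2. A node repeats. Augment around the cycle as far as possible. The amount is finite, since the cycle contains a gate or a backward move.
3. A nonterminal node $u$ has no move. Multiply $\pi(u)$ by $\gamma$.

Augmentations increase flow only where $\mu_e>\gamma$ and decrease it only where $\mu_e\le\gamma$. So they preserve both invariants.

Consider a relabeling of $u$. Every edge carrying flow into $u$ had $\mu_e>\gamma$, so (I1) survives. Every edge leaving $u$ either had $\mu_e\le\gamma$ or was a saturated gate, so (I2) survives.

**Running time.** Let $\phi\le M$ be the largest flow on a gate. By (I2), every edge $e=(u,w)$ satisfies $\pi(u)\le\gamma^2\max\{\pi(w)+\tau_e,\ \phi/c\}$. Induction along a shortest path, which has at most $2n$ edges, gives
$$\pi(u)\le\gamma^{4n}(\delta(u)+\phi/c)\le2(\delta(u)+\phi/c).\tag{10}$$
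Hence each node is relabeled $O(n\log(M+\sum_e\tau_e))$ times. An augmentation creates no move, and it either removes a move or exhausts a source. So only polynomially many augmentations occur between relabelings. All flow values are integer combinations of supplies and of numbers $c\gamma^h$ with polynomially bounded $h$. They are at most $M$, so they have polynomial encoding length.

**Properties (i)–(iii).** At termination, put $\pi(v)=\pi(v^-)$. Then (I1) gives (i), and the gate capacities give (ii). A gate carrying $\phi$ units starts at a label of at least $\phi/c$. Its flow therefore comes from sources with labels at least $\phi/c$. Thus $\Pi\ge\phi^2/c$, and (10) gives (iii).

**Property (iv).** For $x>0$, let $D(x)$ be the number of evacuees whose source label exceeds $x$. Then $\int_0^\infty D(x)\,dx=\Pi$. Call an edge *steep* if $\mu_e>\gamma^2$. Let $X_x$ be the set of inner nodes $v$ whose gate is steep and satisfies $\pi(v^+)\le x<\pi(v^-)$.

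Each of these gates carries at least $cx/\gamma$ units. A flow path uses at most one of them, and does so only if its source label exceeds $x$. Thus $|X_x|\le\gamma D(x)/(cx)$. For any $c$-certificate, it follows that
$$\#\{l:Q_l\cap X_x\ne\emptyset\}\le\#\{l:\xi_l>x/4\}+|X_x|\frac{cx}4\le\#\{l:\xi_l>x/4\}+\frac{D(x)}2.\tag{11}$$

Fix an evacuee $l$ with source label $\pi_l$. Every $x\in(0,\pi_l)$ lies in $[\pi(w),\pi(u))$ for some edge $e=(u,w)$ of the split path $Q_l$. If $e$ is steep, then $Q_l$ meets $X_x$. Otherwise $\pi(w)\ge\pi(u)/\gamma^2-\tau_e$, so $e$ accounts for a set of values $x$ of measure at most
$$\tau_e+(1-\gamma^{-2})\pi_l\le\tau_e+\frac{\pi_l}{8n}.$$
The split path has at most $2n$ edges. Therefore
$$\tfrac34\pi_l\le\tau(Q_l)+\int_0^\infty\mathbf 1[Q_l\cap X_x\ne\emptyset]\,dx.$$
Summing over $l$ and using (11) gives $\frac34\Pi\le\sum_l\tau(Q_l)+4\sum_l\xi_l+\frac12\Pi$, which is (iv). ∎

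### B. Proof of Lemma 4

We modify the flow and contract nodes into sinks. Throughout, we delete edges and non-sink nodes that carry no flow. Let $z_r$ be the current load of sink $r$, including the supplies contracted into it. A sink is *open* if it has an incoming edge, and is a *leaf* if it has exactly one. Define
$$\varphi(z)=4\lambda^2-\max\{2\lambda-z,0\}^2,\qquad\Phi=\sum_r(a_r+z_r)^2+2\sum_{r\text{ open}}\varphi(z_r).$$
For $z\ge0$, the function $\varphi$ is concave and nondecreasing, and $0\le\varphi(z)\le4\lambda z$. Initially, then, $\Phi\le\sum_r(a_r+y_r)^2+8\lambda D$. It suffices to eliminate all non-sink nodes without increasing $\Phi$. We use three operations adapted from [6]. None of them opens a sink or increases the flow leaving a node.

**Contraction.** Suppose the only outgoing edge of $v$ enters a sink. Select that edge for $v$ and contract $v$ into the sink. No load changes.

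**Leaf step.** Suppose $v$ sends $x$ units to a leaf $r$, and sends $y$ units on an edge to another sink $r'$. We either move the $y$ units to $r$, or move the $x$ units to $r'$ and thereby close $r$.

To see that one choice does not increase $\Phi$, take them with probabilities $x/(x+y)$ and $y/(x+y)$, respectively. Each of the two loads changes with mean $0$ and variance $xy$. So the sum of squares grows by $2xy$ in expectation. By concavity, neither $\varphi$-term grows in expectation, even before accounting for closed sinks. There are two cases.

- If $z_r+y\le2\lambda$, both possible new values of $z_r$ lie in the quadratic part of $\varphi$. Then $2\varphi(z_r)$ falls by $2xy$ in expectation.
- Otherwise $z_r-x>\lambda$, because $x+y\le\lambda$. Closing $r$ then removes the term $2\varphi(z_r-x)\ge6\lambda^2$. This happens with probability at least $y/\lambda$, saving at least $6\lambda y\ge2xy$ in expectation.

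In both cases the expected change of $\Phi$ is at most $0$. We make the better choice.

**Cycle step.** Suppose non-sink nodes remain and neither operation above applies. Then every node with an edge into a sink has a second outgoing edge. If the sink is a leaf, all other outgoing edges of that node lead to non-sinks.

We can therefore walk indefinitely from a non-sink, never entering a leaf and never using the same edge twice in succession. We leave each non-sink along an outgoing edge, and each sink backward along a different incoming edge. The first repeated node gives a cycle of distinct edges on which only edges into sinks are traversed backward.

Decrease the flow on the forward edges of this cycle and increase it equally on the backward edges, until some edge becomes empty. Flow conservation and all sink loads are preserved. Every non-sink on the cycle is left along a forward edge, so its outflow does not increase.

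Each operation removes an edge, and all flow values remain multiples of a common denominator. The process therefore takes polynomial time. The edges selected in contractions form the required confluent flow. ∎

### C. Proof of Corollary 1

By Theorem 1, it suffices to estimate the largest value of (2) over each family of capacity sets. We write $S=S_{ab}$ and $K=K_{ab}$. The third term in (2) is at most $\max\{K,\sqrt N\}$.

**One or two capacities.** One capacity gives $R=1$. Two capacities with ratio $U$ give
$$R=\min\left\{U,\ \max\left(N^{1/3},\ N/(\sqrt U-1)^2\right)\right\}=\Theta(\min\{U,\ N/U+N^{1/3}\}).$$

**Capacities within a factor $U$.** The first term in (2) is at most $U$. If $S\ge\frac14\ln N$, the second term is $O(N/\log^2N)$. Otherwise (3) gives $K\le\sqrt N$, so the third term is at most $\sqrt N=O(N/\log^2N)$.

Conversely, take $C=\{1,4,\dots,4^h\}$ with $h=\lfloor\log_4\min\{U,N\}\rfloor$. The first and last indices give $R\ge\min\{4^h,N/h^2\}=\Omega(\min\{U,N/\log^2N\})$. Arbitrary capacities are the case $U=\infty$.

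**At most $L$ capacities, where $2\le L\le\log_2N$.** Put $q=N^{1/(2L)}\ge\sqrt2$. If $S\ge(L-1)q/8$, the second term in (2) is $O(N^{1-1/L}/L^2)$. Otherwise the AM–GM inequality gives
$$K\le(1+q/8)^{2(L-1)}\le0.84^{\,2(L-1)}N^{1-1/L}=O(N^{1-1/L}/L^2).$$
Also $\sqrt N=O(N^{1-1/L}/L^2)$ throughout this range of $L$, so the third term obeys the same bound.

Conversely, take $C=\{\lceil q\rceil^{2j}:0\le j<L\}$. Then $K_{1L}\ge N^{1-1/L}$ and $S_{1L}\le Lq$, so $R\ge N^{1-1/L}/L^2$. ∎

## References

[1] K. A. Islam, D. Q. Chen, M. Marathe, H. Mortveit, S. Swarup and A. Vullikanti, "A scalable game-theoretic approach to urban evacuation routing and scheduling," arXiv:2401.04371.

[2] K. A. Islam, D. Q. Chen, M. Marathe, H. Mortveit, S. Swarup and A. Vullikanti, "Simulation-assisted optimization for large-scale evacuation planning with congestion-dependent delays," *IJCAI*, 2023. arXiv:2209.01535.

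[3] M. J. Golin, H. Khodabande and B. Qin, "Non-approximability and polylogarithmic approximations of the single-sink unsplittable and confluent dynamic flow problems," *ISAAC*, 2017. arXiv:1709.10307.

[4] C. Even, V. Pillac and P. Van Hentenryck, "Convergent plans for large-scale evacuations," *AAAI*, 2015.

[5] J. Chen, R. Rajaraman and R. Sundaram, "Meet and merge: approximation algorithms for confluent flows," *J. Comput. Syst. Sci.*, 2006.

[6] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram and A. Vetta, "(Almost) tight bounds and existence theorems for single-commodity confluent flows," *J. ACM*, 2007.

[7] F. B. Shepherd, A. Vetta and G. T. Wilfong, "Polylogarithmic approximations for the capacitated single-sink confluent flow problem," *FOCS*, 2015.

[8] F. B. Shepherd and A. Vetta, "The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems," *Theory of Computing*, 13(20), 2017.

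[9] V. Guruswami, S. Khanna, R. Rajaraman, F. B. Shepherd and M. Yannakakis, "Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems," *J. Comput. Syst. Sci.*, 2003.

[10] S. Fortune, J. Hopcroft and J. Wyllie, "The directed subgraph homeomorphism problem," *Theoret. Comput. Sci.*, 1980.

[11] A. V. Goldberg and R. E. Tarjan, "Finding minimum-cost circulations by successive approximation," *Math. Oper. Res.*, 1990.

[12] R. Koch and M. Skutella, "Nash equilibria and the price of anarchy for flows over time," *Theory Comput. Syst.*, 2011.

[13] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.
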